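\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,tcolorbox,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Uniform ratio bounds and random polytopes]{Sharp uniform ratio bounds of empirical measures and the facets of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform ratio bounds control all one-dimensional marginals of an empirical measure at once, with an error that shrinks in the tails. For a continuous law on the line, the uniform ratio $R_n$ is asymptotic to $\sqrt{2\log\log n/n}$. In higher dimensions it depends on the law, and its size has been known only in special cases. We determine it, with the exact constant, for every law on $\R^d$ that vanishes on hyperplanes. If $T_n$ is the expected number of facets created when the convex hull of the sample is built one point at a time, then
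\[
\E\big|\sqrt n\,R_n-\sqrt{2\log T_n}\big|\le Cd^{3/2}
\]
for an absolute constant $C$. No density, moment or regularity condition is needed. The same bound holds with $T_n$ replaced by an explicit function of the sample, which gives confidence bands of asymptotically minimal width for all marginals simultaneously. We also obtain the optimal constant in the Vapnik--Chervonenkis ratio bound for halfspaces.
\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent with law $\mu$ on $\R^d$, and let $\mu_n$ be the empirical measure of the first $n$ points. Write $F_\theta$ and $F_{\theta,n}$ for the distribution functions of $x\mapsto\langle x,\theta\rangle$ under $\mu$ and $\mu_n$. This paper is about the \emph{uniform ratio}
\begin{equation}\label{eq:R}
R_n:=\sup_{(\theta,t)\in\R^d\times\R}\frac{|F_\theta(t)-F_{\theta,n}(t)|}{\sqrt{F_\theta(t)\vee F_{\theta,n}(t)}},\qquad 0/0:=0.
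\end{equation}
Bounds on $R_n$ give fast rates for linear classifiers. Han, Rush and Wiesel \cite{HRW} made them the basis of their concentration inequalities for the max-sliced Wasserstein distance. The estimate used there goes back to Vapnik and Chervonenkis \cite{VC} and reads
\begin{equation}\label{eq:VC}
\P(R_n\ge\epsilon)\le 8\exp\big((d+1)\log(2n+1)-n\epsilon^2/4\big);
\end{equation}
see \cite[Lemma 6.1]{HRW}. Thus $nR_n^2$ is at most about $4(d+1)\log n$.

This can be far from the truth. For continuous laws on the line, the correct value is $2\log\log n$, as for the standardized empirical process \cite{Eicker,Jaeschke}. For $d\ge2$ the statistic is no longer distribution-free, and even its order of growth depends on $\mu$: we shall see that $nR_n^2\sim4\log\log n$ for the uniform law on a square, whereas $nR_n^2\sim\frac23\log n$ for the uniform law on a disc. The question of \cite{HRW}, how well $\mu_n$ concentrates uniformly over one-dimensional subspaces, therefore takes the following form.

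\begin{tcolorbox}
How large is $R_n$ for a given law $\mu$? Which feature of $\mu$ decides this, and can it be read off from the sample?
\end{tcolorbox}

We answer these questions for every $\mu$ that gives no mass to hyperplanes. Let $f_m$ be the expected number of facets of $\operatorname{conv}(X_1,\dots,X_m)$, with $f_d:=2$, and set
\begin{equation}\label{eq:T}
T_n:=\sum_{m=d}^n\frac dm\,f_m .
\end{equation}
The $m$th term is the expected number of facets created by the arrival of $X_m$. Our main result, Theorem \ref{thm:main}, implies
\begin{equation}\label{eq:intro}
\E\big|\sqrt n\,R_n-\sqrt{2\log T_n}\big|\le Cd^{3/2}.
\end{equation}
So in any fixed dimension, $\sqrt nR_n$ equals the maximum of $T_n$ independent standard Gaussians up to a bounded error, uniformly in $\mu$ and $n$. For $d=1$ we have $T_n\sim2\log n$ and recover the iterated logarithm. Theorem \ref{thm:data} shows that $T_n$ can be replaced by a statistic $\widehat T_n$ of the sample. Consequently
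\[
\frac{nR_n^2}{2\log\widehat T_n}\longrightarrow1\quad\text{in probability}
\]
is a distribution-free limit theorem in every dimension.

The upper bound in \eqref{eq:intro} combines known counting arguments with chaining. The main difficulty is the lower bound. Many facets could cut off almost the same set, and even well separated halfspaces could overlap enough to lower the constant $2$. For an arbitrary law there is no symmetry or smoothness with which to exclude this. Theorem \ref{thm:spread} shows that many facets always produce a random halfspace whose overlap with an independent copy has the exponential moment that a second moment argument needs. We prove it by rotating a hyperplane $d$ times, replacing one of its $d$ defining points at each rotation.

\subsection{Related Work}

\textbf{Ratio-type empirical processes.} Alexander \cite{Alexander} bounded weighted empirical processes through a capacity function. He obtained matching rates under additional conditions on the class, and exact constants in special cases, among them halfspaces under a normal law. Gin\'e and Koltchinskii \cite{GK} extended this theory to classes of functions. Exact constants are also known for scan statistics over translation invariant families; see e.g.\ \cite{Kabluchko}. Distribution-free bounds were refined in \cite{LLS}, and Kontorovich and Larsen \cite{KL} recently showed that for halfspaces these are tight up to constants on worst-case distributions. We know of no earlier result that identifies the constant for a general continuous law in any dimension $d\ge2$.

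\textbf{Max-sliced Wasserstein distances.} Scale-sensitive estimates of $F_{\theta,n}-F_\theta$ are a main tool in \cite{HRW} and \cite{BM}. For an approach by Gaussian chaining, see \cite{Boedihardjo}.

\textbf{Random polytopes and arrangements.} For uniform laws on convex bodies, the economic cap covering theorem \cite{BL} relates random polytopes to families of disjoint caps. For general laws, \cite{BFGHR} compares the mass missed by the polytope with the mass of the union of small caps. The count \eqref{eq:T} comes from the analysis of randomized incremental algorithms \cite{CS}. Our Lemma \ref{lem:pack} is a shallow packing bound (cf.\ \cite{DEG}), proved by the volume argument of Chazelle and Welzl \cite{CW}. The conclusion of Theorem \ref{thm:spread} is in the spirit of the spread measures used for thresholds in random structures \cite{FKNP}.

\subsection{Notation}
The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. Let $\J$ be the class of sets $\{\ell\ge0\}$ with $\ell$ a nonzero affine function on $\R^d$. It consists of the closed halfspaces together with $\emptyset$ and $\R^d$. We put $\J_\alpha:=\{H\in\J:\mu(H)=\alpha\}$ and
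\[
g(p,q):=\frac{|p-q|}{\sqrt{p\vee q}},\qquad\text{so that}\qquad R_n=\sup_{H\in\J}g(\mu(H),\mu_n(H)).
\]
Such suprema can be restricted to a countable subclass and are measurable.

\subsection{Organization of the paper}
Section \ref{sec:poly} collects elementary facts about $T_n$. The results are stated in Section \ref{sec:main}, applied to specific laws and kernels in Section \ref{sec:ex}, and proved in Section \ref{sec:proofs}.

\section{Random polytopes}\label{sec:poly}

Unless stated otherwise, the following is in force throughout.

\begin{assumption}\label{ass}
The Borel probability measure $\mu$ on $\R^d$ gives zero mass to every hyperplane, and $n>d$.
\end{assumption}

This covers all laws with a density, and also many laws on curves, surfaces and fractals. It implies that the sample is almost surely in general position.

For a finite set $P$ in general position, let $\mathcal V(P)$ be the set of closed halfspaces whose boundary passes through $d$ points of $P$. Let $j(H)$ be the number of points of $P$ in the interior of $H$. Define
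\begin{equation}\label{eq:That}
\widehat T_n:=\sum_{H\in\mathcal V(\{X_1,\dots,X_n\})}\binom{j(H)+d}{d}^{-1}.
\end{equation}
The $d$ boundary points of $H$ form a facet with outer side $H$, at the moment the last of them arrives, exactly when they all arrive before the $j(H)$ interior points. Given the unordered sample, this has probability $\binom{j(H)+d}{d}^{-1}$. Hence $\widehat T_n$ is the conditional expectation of the number of facets created. In particular $\widehat T_n\ge2$ and $\E\widehat T_n=T_n$.

Consider pairs $(x,H)$, where $x=(x_1,\dots,x_d)$ is affinely independent and $H$ is one of the two closed halfspaces with $x_1,\dots,x_d\in\partial H$. Let $\nu$ be the measure on these pairs given by $\mu^{\otimes d}$ in $x$ and counting measure in $H$. It has total mass $2$. Put
\[
v(a):=\nu\{(x,H):\mu(H)\le a\}.
\]
The $m$th term of \eqref{eq:T} equals $\binom{m-1}{d-1}\int(1-\mu(H))^{m-d}\,d\nu$. Summing over $m$ gives
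\begin{equation}\label{eq:Tv}
T_n\le\int\min\{n,\mu(H)^{-1}\}^d\,d\nu\le2^d\sum_{i\ge0}\frac{v(a_i)}{a_i^d},\qquad a_i:=\frac{2^i}{n}.
\end{equation}
Adding points can only increase $j(H)$, so $T_n/\binom nd$ is nonincreasing by \eqref{eq:That} and exchangeability. Therefore
\begin{equation}\label{eq:growth}
T_N\le(eN/n)^d\,T_n\quad(N\ge n),\qquad T_N\le2(eN/d)^d .
\end{equation}
Finally, $f_m\ge d+1$ for $m>d$. So for fixed $d$, we have $T_n\to\infty$ uniformly in $\mu$.

\section{Main results}\label{sec:main}

\subsection{The size of the uniform ratio}

\begin{theorem}[Concentration of $R_n$]\label{thm:main}
Under Assumption \ref{ass}, for all $u>0$,
\begin{align}
\P\Big(\sqrt nR_n>\sqrt{2\log T_n}+C\sqrt{d\log(2d)}+u\Big)&\le e^{-u^2/2},\label{eq:up}\\
\P\Big(\sqrt nR_n<\sqrt{2\log T_n}-u\Big)&\le\frac{Cd^3}{u^2}.\label{eq:low}
\end{align}
\end{theorem}

Integrating over $u$ gives \eqref{eq:intro}. Thus $nR_n^2/(2\log T_n)\to1$ in probability along any sequence of dimensions, laws and sample sizes with $d^3=o(\log T_n)$.

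\subsection{Bounds computed from the sample}

The expectation $T_n$ could in principle be carried by rare samples. On the scale that matters here, this does not happen.

\begin{theorem}[Concentration of $\widehat T_n$]\label{thm:data}
Under Assumption \ref{ass}, for all $u>0$,
\[
\P\Big(\Big|\sqrt{2\log\widehat T_n}-\sqrt{2\log T_n}\Big|>u\Big)\le\frac{Cd^3}{u^2}.
\]
\end{theorem}

The two theorems combine as follows.

\begin{corollary}[Confidence bands]\label{cor:band}
Under Assumption \ref{ass}, let $\eta\in(0,1)$ and
\[
r_\pm:=n^{-1/2}\Big(\sqrt{2\log\widehat T_n}\pm Cd^{3/2}\eta^{-1/2}\Big).
\]
Then $\P(r_-<R_n\le r_+)\ge1-\eta$.
\end{corollary}

In other words, with probability at least $1-\eta$ the band
\[
|F_\theta(t)-F_{\theta,n}(t)|\le r\sqrt{F_\theta(t)\vee F_{\theta,n}(t)}\qquad\text{for all }\theta,t
\]
holds for $r=r_+$ and fails for $r=r_-$. Both radii depend only on the sample, and $r_+/r_-\to1$ for fixed $d$ and $\eta$.

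\subsection{The worst case}

The next statement does not require Assumption \ref{ass}. It shows that the optimal replacement for the constant $4(d+1)$ in \eqref{eq:VC} is $2\lfloor d/2\rfloor$.

\begin{corollary}[Optimal distribution-free bound]\label{cor:worst}
For $d\ge2$, with the supremum taken over all Borel probability measures on $\R^d$,
\[
\sup_\mu\E\big[\sqrt nR_n\big]=\sqrt{2\lfloor d/2\rfloor\log n}+O_d(1).
\]
\end{corollary}

\subsection{Halfspaces with small overlaps}

The lower bounds rest on the following deterministic statement.

\begin{theorem}[Small overlaps]\label{thm:spread}
Let $\mu$ satisfy Assumption \ref{ass}. Let $h\ge2d$, $\delta\in(0,1]$ and $\alpha\in(0,1/4]$. Put $a:=\delta\alpha/(4h)$ and suppose that $v(a)>0$. Then there is a finitely supported probability measure $\rho$ on $\J_\alpha$ with
\[
\iint\big(e^{h\mu(H\cap G)/\alpha}-1\big)\,\rho(dH)\rho(dG)\le2\delta+h^{Cd^2}\delta^{-3d}\,\frac{e^h}{v(a)/a^d}.
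\]
\end{theorem}

For the uniform distribution on $b$ disjoint sets of mass $\alpha$, the left side is $(e^h-1)/b$. So as far as this exponential moment is concerned, and up to factors polynomial in $h$ and $1/\delta$, the class $\J_\alpha$ behaves as if it contained $v(a)/a^d$ disjoint sets. This number can be far larger than $1/\alpha$.

\section{Examples}\label{sec:ex}

\subsection{Classical laws}
Theorem \ref{thm:main} turns each known estimate of $f_m$ into a sharp ratio bound. Fix $d\ge2$. In each row below, $\sqrt nR_n=\sqrt{\ell_n}+O(1)$ in $L^1$. The smooth body has a $C^2$ boundary with positive curvature.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
law $\mu$ & order of $f_m$ & $\ell_n$\\ \hline
spherically symmetric Cauchy & $1$ \cite{KMTT} & $2\log\log n$\\
Gaussian & $(\log m)^{(d-1)/2}$ \cite{Raynaud} & $(d+1)\log\log n$\\
uniform on a polytope & $(\log m)^{d-1}$ \cite{Reitzner} & $2d\log\log n$\\
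uniform on a smooth convex body & $m^{(d-1)/(d+1)}$ \cite{Reitzner} & $2\frac{d-1}{d+1}\log n$\\
uniform on a sphere & $m$ \cite{BMT} & $2\log n$\\
atomless on $\{(z,z^2,\dots,z^d):z\in\R\}$ & $m^{\lfloor d/2\rfloor}$ \cite{McMullen} & $2\lfloor d/2\rfloor\log n$
\end{tabular}
\end{center}

\subsection{Reproducing kernel Hilbert spaces}
Let $X=\phi(Z)$, where $\phi$ is the feature map of a finite dimensional RKHS $\mathcal H$. Then $R_n$ is the uniform ratio over the sublevel sets $\{f\le t\}$, $f\in\mathcal H$. Assumption \ref{ass} holds in the affine hull of the support of $X$ exactly when each $f(Z)$ is either constant or atomless. This is so for polynomial kernels and every input law with a density. For the kernel $(1+zz')^d$ on $\R$ and any atomless input law, the last row of the table applies.

Finite dimension cannot be dropped under a continuity assumption. If $\mu$ vanishes on all finite dimensional affine subspaces of a Hilbert space, then $X_1,\dots,X_{2n}$ are affinely independent. Some halfspace then contains the first $n$ points and none of the others, so $\E R_n\ge1/2$ for all $n$.

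\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results from empirical process theory}

The class $\J$ has VC dimension $d+1$. We use three standard facts, none of which requires Assumption \ref{ass}.

\begin{lemma}\label{lem:std}
\leavevmode
\begin{enumerate}
\item Let $m$ be a finite measure on $\R^d$ and $\epsilon\in(0,1]$. A subfamily of $\J$ whose distinct members satisfy $m(H\triangle G)>\epsilon\,m(\R^d)$ has at most $(C/\epsilon)^{d+1}$ members.
\item For every probability measure $\mu$ and every Borel set $B$,
\[
\E\sup_{G\in\J}|\mu_n(B\cap G)-\mu(B\cap G)|^2\le Cd\,\mu(B)/n.
\]
\item Let $p$ be the uniform measure on a finite set $P$, and $q$ the uniform measure on a uniformly chosen $n$-element subset. For $A\subseteq P$, $f:P\to[-1,1]$ and $t>0$, each of the events
\[
\big\{\sqrt n\,g(p(A),q(A))>\sqrt{2t}\big\},\qquad\big\{|q(f)-p(f)|>\sqrt{2t\,p(f^2)/n}+2t/n\big\}
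\]
has probability at most $2e^{-t}$.
\end{enumerate}
\end{lemma}

Part (1) is Haussler's packing bound \cite{Haussler}. Part (2) follows from (1) and \cite[Theorem 2.14.1]{VW} with envelope $\one_B$. Part (3) consists of the Chernoff and Bernstein bounds, which hold for sampling without replacement by \cite[Theorem 4]{Hoeffding}. For the Chernoff bound, note that the Bernoulli relative entropy satisfies $\mathrm{kl}(q\,\|\,p)\ge g(p,q)^2/2$.

\subsection{Proof of the upper bound}

Let $P\subset\R^d$ consist of $N>d$ points in general position. A \emph{trace} is a set $P\cap H$ with $H\in\J$. Let $e(k)$ be the number of $H\in\mathcal V(P)$ with $j(H)\le k$.

\begin{lemma}\label{lem:pack}
There are at most $2^de(k)$ traces of size at most $k$. If $0<r\le k\wedge N$, then a family of such traces whose distinct members satisfy $|A\triangle A'|>r$ has at most $(4d^2/r)^d\,e(2k)$ members.
\end{lemma}

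\begin{proof}
Fix a trace $A$ and an integer $1\le m\le N-d+1$. Call $x\in P$ a \emph{violation} of an affine function $\ell$ if $x\in A$ and $\ell(x)<0$, or if $x\notin A$ and $\ell(x)>0$. Start from a nonzero $\ell_0$ without violations.

Suppose that $i<d$ and that $\ell_i\ne0$ vanishes at chosen points $x_1,\dots,x_i\in P$. Pick an affine function $\ell'$ that also vanishes there and is linearly independent of $\ell_i$. At each of the other points of $P$, the function $\cos\varphi\,\ell_i+\sin\varphi\,\ell'$ vanishes for a first angle $\varphi\in[0,\pi)$. Order these points by that angle, breaking ties arbitrarily. Choose $x_{i+1}$ among the first $m$, and let $\ell_{i+1}$ be the function at its angle. Every new violation precedes $x_{i+1}$, so there are at most $m-1$ new ones.

The $m^d$ sequences of choices give distinct ordered $d$-tuples. They therefore give at least $m^d/d!$ halfspaces $H=\{\ell_d\ge0\}\in\mathcal V(P)$, each with at most $d(m-1)$ violations.

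For $m=1$ we get $j(H)\le|A|$, and $A$ is determined by $H$ and a subset of its $d$ boundary points. This proves the first claim, and also the second when $r<2d$. For $r\ge2d$ take $m=\lfloor r/(2d)\rfloor\ge r/(4d)$. Then $j(H)\le k+dm\le2k$. Two traces leading to the same $H$ differ in at most $2d(m-1)+d\le r$ points. So the family has at most $d!\,m^{-d}e(2k)$ members.
\end{proof}

We compare $\mu_n$ with the empirical measure of a much larger sample.

\begin{lemma}\label{lem:ghost}
There are constants $C_1,C_2$ with the following property. Let $t\ge2d$ and $tn\le N\le2tn$, and let
\[
\mathcal B:=\Big\{\sqrt n\,\sup_{H\in\J}g(\mu_N(H),\mu_n(H))>\sqrt{2t}+C_1\Big\}.
\]
Then, with $P$ the unordered set $\{X_1,\dots,X_N\}$ and for all $w\ge1$,
\begin{align}
\P(\mathcal B\mid P)&\le t^{Cd}e^{-t}\,\widehat T_N,\label{eq:Ba}\\
\P(\mathcal B)&\ge(1-w^{-2})\,\P\big(\sqrt nR_n>\sqrt{2t}+C_2+2w\big).\label{eq:Bb}
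\end{align}
\end{lemma}

\begin{proof}
Given $P$, the first $n$ points form a uniform $n$-element subset. Write $p=\mu_N$, $q=\mu_n$ and $\Delta=q-p$. For $k\in\{1,2,4,\dots\}$ with $k<2N$, let $\mathcal A_k$ be the family of traces with $k/2<|A|\le k$, and let $W_k:=e(2k)/k^d$. Since $\binom{j+d}d\le(j+1)^d\le3^d(1\vee\frac j2)^d$,
\[
\sum_kW_k\le2\sum_{H\in\mathcal V(P)}\Big(1\vee\frac{j(H)}2\Big)^{-d}\le2\cdot3^d\,\widehat T_N .
\]
For \eqref{eq:Ba} it thus suffices to show that, outside an event of conditional probability $t^{Cd}e^{-t}W_k$,
\begin{equation}\label{eq:level}
\sqrt n\,g(p(A),q(A))\le\sqrt{2t}+C_1\qquad\text{for all }A\in\mathcal A_k.
\end{equation}
If $k\le t^5$, then $|\mathcal A_k|\le t^{Cd}W_k$ by Lemma \ref{lem:pack}, and Lemma \ref{lem:std}(3) with a union bound suffices.

Let $k>t^5$. Put $r_l:=4^{-l}k/t$, and let $L\le\log k$ be the first index with $r_L<1$. For $0\le l\le L$, let $\mathcal N_l$ be a maximal subfamily of $\mathcal A_k$ with pairwise distances greater than $r_l$. Then $\mathcal N_L=\mathcal A_k$ and $|\mathcal N_l|\le t^{Cd}4^{dl}W_k$. Assign to each $A\in\mathcal N_l$, $l\ge1$, a parent $A'\in\mathcal N_{l-1}$ with $|A\triangle A'|\le r_{l-1}$.

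Apply Lemma \ref{lem:std}(3) at level $l$ with $t(l+1)\ge t+2dl$ in place of $t$. Outside an event of probability $t^{Cd}e^{-t}W_k$, we have $\sqrt n\,g(p(A),q(A))\le\sqrt{2t}$ on $\mathcal N_0$, and
\[
|\Delta(A)-\Delta(A')|\le\sqrt{\frac{8(l+1)4^{-l}k}{Nn}}+\frac{2t(l+1)}n\qquad(A\in\mathcal N_l,\ 1\le l\le L).
\]
The right sides sum to at most $C\sqrt{k/(Nn)}$, because
\[
t^2L^4\,N/n\le2k^{3/5}(\log k)^4\le Ck.
\]
Hence every $A\in\mathcal A_k$ has an ancestor $A_0\in\mathcal N_0$ with
\[
|\Delta(A)-\Delta(A_0)|\le C\sqrt{p(A)/n},\qquad p(A_0)\le(1+3/t)\,p(A).
\]
Now $g(p,p+\Delta)=|\Delta|/\sqrt{p+\Delta^+}$, and the right side is $p^{-1/2}$-Lipschitz in $\Delta\in\R$. It follows that $\sqrt n\,g(p(A),q(A))\le\sqrt{2t(1+3/t)}+C$. This proves \eqref{eq:level} and \eqref{eq:Ba}.

For \eqref{eq:Bb}, condition on $X_1,\dots,X_n$ and suppose that some $H$ satisfies
\[
\sqrt n\,g(\mu(H),\mu_n(H))>\sqrt{2t}+C_2+2w.
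\]
Let $p'$ be the fraction of $X_{n+1},\dots,X_N$ in $H$. Then $\E(\sqrt{p'}-\sqrt{\mu(H)})^2\le1/(N-n)\le1/n$, and $g(p,q)$ is $2$-Lipschitz in $\sqrt p$. So with probability at least $1-w^{-2}$,
\[
\sqrt n\,g(p',\mu_n(H))>\sqrt{2t}+C_2.
\]
Since $\mu_N(H)=(1-n/N)p'+(n/N)\mu_n(H)$, we have
\[
g(\mu_N(H),\mu_n(H))\ge(1-1/t)\,g(p',\mu_n(H)).
\]
Thus $\mathcal B$ occurs if $C_2=2C_1+2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up}]
Take $N=\lceil t\rceil n$ and $w=2$ in Lemma \ref{lem:ghost}. By \eqref{eq:growth},
\[
\P\big(\sqrt nR_n>\sqrt{2t}+C_2+4\big)\le t^{Cd}e^{-t}\,T_n\qquad(t\ge2d).
\]
Choose $t=y^2/2$, where $y=\sqrt{2\log T_n}+b+u$ and $b=C_0\sqrt{d\log(2d)}$. Then $t\ge\log T_n+u^2/2+by/2$. If $C_0$ is large enough, then $t\ge2d$ and $by/2\ge Cd\log t$, since $y\ge b$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spread}}

Put $\lambda:=h/\alpha$ and $M:=h^{Cd^2}\delta^{-3d}e^ha^d/v(a)$. For a finitely supported probability measure $\rho$ on $\J_\alpha$, and for $H\in\J$ and $y\in\R^d$, define
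\[
\Phi(H):=\int e^{\lambda\mu(H\cap G)}\,\rho(dG),\qquad q_H(y):=\int\one_G(y)\,e^{\lambda\mu(H\cap G)}\,\rho(dG).
\]
Note that $q_H\le\Phi(H)$. The function $\lambda q_H(y)$ is the rate at which $\Phi$ grows when mass at $y$ is added to $H$.

\begin{lemma}\label{lem:key}
If $B\ge1+\delta$ and $\Phi(H)>B$ for all $H\in\J_\alpha$, then $B\le M$.
\end{lemma}

\begin{proof}
For $0\le j\le d$ put $\epsilon_j:=\frac14\delta B\,(8h)^{-j}$ and
\[
V_j:=\big\{(x,H):\ \mu(H)\le\alpha,\ \ \Phi(H)\le B-\epsilon_j,\ \ q_H(x_i)\ge\epsilon_j\text{ for }1\le i\le j\big\}.
\]
If $\mu(H)\le a$, then $\Phi(H)\le e^{\delta/4}\le(1+\delta)(1-\delta/4)\le B-\epsilon_0$. Hence $\nu(V_0)\ge v(a)$. We bound $\nu(V_d)$ from below and from above.

\smallskip
\emph{Step 1: rotations.} We claim that
\begin{equation}\label{eq:step}
\nu(V_{j+1})\ge\frac{\epsilon_d}{2B}\,\nu(V_j)\qquad(0\le j<d).
\end{equation}
By Fubini's theorem, it suffices to prove this for the sections obtained by fixing the $d-1$ affinely independent points $x_i$, $i\ne j+1$. We may assume that the section of $V_j$ is nonempty. Let $H_0=\{\ell\ge0\}$ be the halfspace of one of its elements.

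The affine functions vanishing at the fixed points form a two-dimensional space. Complete $\ell$ to a basis $\ell,\ell'$ of it and set
\[
H_\varphi:=\{\cos\varphi\,\ell+\sin\varphi\,\ell'\ge0\}.
\]
For $\mu$-almost every $y$ there is a unique $\psi(y)\in(0,\pi)$ with $y\in\partial H_{\psi(y)}$. The two halfspaces belonging to the choice $x_{j+1}=y$ are $H_{\psi(y)}$ and $H_{\psi(y)-\pi}$. By Assumption \ref{ass}, the law of $\psi$ has no atoms. For $0\le\varphi\le\varphi'\le\pi$, up to null sets,
\begin{equation}\label{eq:wedge}
H_\varphi\triangle H_{\varphi'}=\{\varphi\le\psi\le\varphi'\},\qquad H_0\triangle H_{\varphi-\pi}=\{\psi\ge\varphi\}.
\end{equation}
Every $H$ with $\mu(H)\le\alpha$ satisfies $\mu(H_0\triangle H)\le2\alpha$. So by \eqref{eq:wedge}, each of the two orientations contributes at most $2\alpha$, and the section of $V_j$ has measure at most $4\alpha$.

Next consider the continuous nondecreasing function
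\[
Q(\varphi):=\lambda\int_{\{\psi\le\varphi\}}q_{H_{\psi(y)}}(y)\,\mu(dy),\qquad0\le\varphi\le\pi.
\]
By \eqref{eq:wedge}, for each $G$ the function $\varphi\mapsto\mu(H_\varphi\cap G)$ is continuous, and its variation measure is dominated by the image of $\mu|_G$ under $\psi$. The chain rule gives
\[
\big|e^{\lambda\mu(H_\varphi\cap G)}-e^{\lambda\mu(H_0\cap G)}\big|\le\lambda\int_{\{\psi\le\varphi\}}\one_G(y)\,e^{\lambda\mu(H_{\psi(y)}\cap G)}\,\mu(dy).
\]
Integrating in $G$, we obtain
\begin{equation}\label{eq:var}
|\Phi(H_\varphi)-\Phi(H_0)|\le Q(\varphi),\qquad\sup_y|q_{H_\varphi}(y)-q_{H_0}(y)|\le Q(\varphi).
\end{equation}

Since $\mu(H_\pi)=1-\mu(H_0)>\alpha$, there is a first $\varphi_1\in[0,\pi)$ with $\mu(H_{\varphi_1})=\alpha$. By hypothesis $\Phi(H_{\varphi_1})>B$, so $Q(\varphi_1)>\epsilon_j$. Choose $\varphi_2<\varphi_1$ with $Q(\varphi_2)=\epsilon_j/2$. For $0\le\varphi\le\varphi_2$ we then have $\mu(H_\varphi)\le\alpha$, and by \eqref{eq:var},
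\[
\Phi(H_\varphi)\le B-\epsilon_j/2,\qquad q_{H_\varphi}(x_i)\ge\epsilon_j/2\quad(i\le j).
\]
Hence $(y,H_{\psi(y)})$ lies in the section of $V_{j+1}$ for every $y$ in
\[
Y:=\{y:\ \psi(y)\le\varphi_2,\ q_{H_{\psi(y)}}(y)\ge\epsilon_{j+1}\}.
\]
The set $\{\psi\le\varphi_2\}$ has mass at most $2\alpha$, and on it the integrand of $Q$ is at most $B$. Therefore
\[
\frac{\epsilon_j}2=Q(\varphi_2)\le2\lambda\alpha\,\epsilon_{j+1}+\lambda B\mu(Y)=\frac{\epsilon_j}4+\lambda B\mu(Y).
\]
So $\mu(Y)\ge\epsilon_j/(4\lambda B)=4\alpha\cdot\epsilon_{j+1}/(2B)$, which proves \eqref{eq:step}. Iterating,
\begin{equation}\label{eq:Vlow}
\nu(V_d)\ge\Big(\frac{\epsilon_d}{2B}\Big)^dv(a).
\end{equation}

\smallskip
\emph{Step 2: the size of $V_d$.} By the definitions of $V_d$ and $q_H$,
\begin{equation}\label{eq:expand}
\epsilon_d^d\,\nu(V_d)\le\int\!\!\int_{V_d}\prod_{i=1}^d\one_{G_i}(x_i)\,e^{\lambda\mu(H\cap G_i)}\,d\nu\;\rho(dG_1)\cdots\rho(dG_d).
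\end{equation}
Bounding each exponential by $e^h$ would cost $e^{dh}$. To pay $e^h$ only once, let $D_i:=G_1\cup\dots\cup G_{i-1}$. The sets $G_i\setminus D_i$ are disjoint, so on $V_d$,
\[
\sum_{i=1}^d\mu(H\cap G_i)\le\alpha+\sum_{i=2}^d\mu(H\cap D_i\cap G_i).
\]
Let $\mathcal N(D_i)$ be a maximal subfamily of $\{H\in\J:\Phi(H)\le B\}$ whose distinct members satisfy $\mu((H\triangle H')\cap D_i)>1/\lambda$. Since $\mu(D_i)\le d\alpha$, Lemma \ref{lem:std}(1) gives $|\mathcal N(D_i)|\le(Cdh)^{d+1}\le h^{Cd}$. By maximality, on $V_d$,
\[
\prod_{i=1}^de^{\lambda\mu(H\cap G_i)}\le e^h\prod_{i=2}^d\Big(e\sum_{H'\in\mathcal N(D_i)}e^{\lambda\mu(H'\cap G_i)}\Big).
\]
The right side does not depend on $(x,H)$, and $\nu\{x_i\in G_i\text{ for all }i\}=2\alpha^d$. Insert this in \eqref{eq:expand} and integrate over $G_d,G_{d-1},\dots,G_2$, in this order. The family $\mathcal N(D_i)$ depends only on $G_1,\dots,G_{i-1}$, so the $i$th factor integrates to
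\[
e\sum_{H'\in\mathcal N(D_i)}\Phi(H')\le h^{Cd}B.
\]
We conclude that
\begin{equation}\label{eq:Vup}
\epsilon_d^d\,\nu(V_d)\le h^{Cd^2}B^{d-1}\alpha^de^h.
\end{equation}

Comparing \eqref{eq:Vlow} and \eqref{eq:Vup} gives $B\,v(a)\le h^{Cd^2}(B/\epsilon_d)^{2d}\alpha^de^h$. Since $B/\epsilon_d=4(8h)^d/\delta$ and $\alpha=4ha/\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Let $E\in[1,e^h]$ be the infimum of the energy
\[
\iint e^{\lambda\mu(H\cap G)}\rho(dH)\rho(dG)
\]
over finitely supported probability measures on $\J_\alpha$. It suffices to show that $E\le(1+\delta)\vee M$.

For $s\in(0,1)$, take $\rho$ with energy at most $E+s^2$. For any $H\in\J_\alpha$, mix $\rho$ with the point mass at $H$, with weights $1-s$ and $s$. The mixture has energy at least $E$, so
\[
E\le(1-s)^2(E+s^2)+2s\,\Phi(H)+s^2e^h .
\]
Hence $\Phi\ge E-2se^h$ on $\J_\alpha$. Taking $s$ small, we see that Lemma \ref{lem:key} applies to every $B\in[1+\delta,E)$. So either $E\le1+\delta$ or $E\le M$.
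\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of \eqref{eq:low}]
Let $s:=\sqrt{2\log T_n}$. We may assume that $C_0d^{3/2}\le u<s$ for a large constant $C_0$, since otherwise there is nothing to prove. Define $h$, $w$ and $\Lambda$ by
\[
\sqrt{2h}=s-\frac u2,\qquad w=\frac u{60d},\qquad\Lambda=e^{3w\sqrt h}.
\]
Then $h\ge u^2/8$ and $\log T_n-h\ge u\sqrt{h/2}$. Thus
\begin{equation}\label{eq:Lambda}
T_n\ge e^h\Lambda^{12d},\qquad\Lambda\ge h^{Cd},
\end{equation}where the second bound holds for any prescribed $C$ once $C_0$ is large enough.

\smallskip
\emph{Step 1: choice of scales.} Recall that $a_i=2^i/n$, and let $b_i:=v(a_i)/a_i^d$. The indices with $a_i>\Lambda^{-4}$ contribute at most $4\Lambda^{4d}$ to $\sum_ib_i$. Split the remaining indices with $b_i>0$ into residue classes modulo $\lceil4\log_2\Lambda\rceil$. By \eqref{eq:Tv} and \eqref{eq:Lambda}, one class $I$ satisfies
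\[
b:=\sum_{i\in I}b_i\ge e^h\Lambda^{10d}.
\]
For $i\in I$ put $\alpha_i:=4h\Lambda^2a_i$. Then $4h\Lambda^2/n\le\alpha_i\le1/\Lambda$, and distinct $\alpha_i$ differ by a factor of at least $\Lambda^4$. Theorem \ref{thm:spread} with $\delta=\Lambda^{-2}$ provides measures $\rho_i$ on $\J_{\alpha_i}$ such that
\begin{equation}\label{eq:rhoi}
\iint\big(e^{h\mu(H\cap G)/\alpha_i}-1\big)\rho_i(dH)\rho_i(dG)\le2\Lambda^{-2}+\Lambda^{7d}e^h/b_i .
\end{equation}

\smallskip
\emph{Step 2: change of measure.} The function $J(\kappa):=\kappa+(1-\kappa)\log(1-\kappa)$ is increasing on $[0,1]$ and lies between $\kappa^2/2$ and $\kappa^2(1+\kappa)/2$. For $H\in\J_\alpha$ with $\alpha=\alpha_i$, define $\kappa$ by $n\alpha J(\kappa)=h$. Then
\begin{equation}\label{eq:kappa}
\kappa\le1/\Lambda,\qquad\frac{2h}{1+\kappa}\le n\alpha\kappa^2\le2h.
\end{equation}
Let $\mu^H$ have density $(1-\kappa\one_H)/(1-\kappa\alpha)$ with respect to $\mu$, and write $\P^H,\E^H$ for sampling from $\mu^H$. The likelihood ratio is
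\[
L_H=(1-\kappa)^{n\mu_n(H)}(1-\kappa\alpha)^{-n}.
\]
Consider the event
\[
\mathcal E_H:=\Big\{\sup_{G\in\J}|\mu_n(H\cap G)-\mu^H(H\cap G)|\le w\sqrt{\alpha/n}\Big\}.
\]
Since $\mu^H(H)\le\alpha-\alpha\kappa(1-\alpha)$, Lemma \ref{lem:std}(2) gives $\P^H(\mathcal E_H)\ge1-Cd/w^2$. Moreover, on $\mathcal E_H$,
\[
\sqrt n\,\frac{\alpha-\mu_n(H)}{\sqrt\alpha}\ge\kappa\sqrt{n\alpha}\,(1-\alpha)-w\ge\sqrt{2h}\,(1-2/\Lambda)-w\ge s-u>0 .
\]
So $\sqrt nR_n\ge s-u$ whenever the random variable
\[
Z:=\sum_{i\in I}\frac{b_i}b\int L_H\one_{\mathcal E_H}\,\rho_i(dH)
\]
is positive. We have $\E Z\ge1-Cd/w^2$.

\smallskip
\emph{Step 3: the second moment.} Let $H$ and $G$ have parameters $(\alpha,\kappa)$ and $(\alpha',\kappa')$. Put $\beta:=\mu(H\cap G)$ and $\Gamma:=\E[L_H\one_{\mathcal E_H}L_G\one_{\mathcal E_G}]$. Dropping both indicators and using \eqref{eq:kappa},
\begin{equation}\label{eq:crude}
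\Gamma\le\Big(1+\frac{\kappa\kappa'(\beta-\alpha\alpha')}{(1-\kappa\alpha)(1-\kappa'\alpha')}\Big)^n\le e^{2n\kappa\kappa'\beta}\le\exp\Big(\frac{4h\beta}{\sqrt{\alpha\alpha'}}\Big).
\end{equation}
If $\alpha\ne\alpha'$, then $\beta\le\Lambda^{-2}\sqrt{\alpha\alpha'}$, so $\Gamma\le1+2/\Lambda$.

Now let $\alpha=\alpha'$, and write $z:=h\beta/\alpha=n\beta J(\kappa)$. On $\mathcal E_H$ we have
\[
n\mu_n(H\cap G)\ge n(1-\kappa)\beta-w\sqrt{n\alpha}.
\]
We also have
\[
\E^H(1-\kappa)^{n\mu_n(G\setminus H)}\le e^{-n\kappa(\alpha-\beta)},\qquad(1-\kappa\alpha)^{-n}\le e^{n\kappa\alpha+n\kappa^2\alpha^2}\le e^{n\kappa\alpha+1}.
\]
Together these give
\[
\Gamma\le\E^H[\one_{\mathcal E_H}L_G]\le\exp\big(n\beta J(\kappa)+2w\kappa\sqrt{n\alpha}+1\big)\le\Lambda e^z .
\]
Using this for $z>1$, and $\Gamma\le e^{4z}$ from \eqref{eq:crude} for $z\le1$, we get $\Gamma\le1+2\Lambda(e^z-1)$ for all $z\ge0$. By \eqref{eq:rhoi},
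\[
\E Z^2\le1+\frac2\Lambda+2\Lambda\sum_{i\in I}\frac{b_i^2}{b^2}\Big(\frac2{\Lambda^2}+\frac{\Lambda^{7d}e^h}{b_i}\Big)\le1+\frac C\Lambda .
\]
Since $\Lambda\ge w^2$, the Cauchy--Schwarz inequality yields
\[
\P(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge1-\frac{Cd}{w^2}\ge1-\frac{Cd^3}{u^2}.
\]
This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{thm:data}]
We write $N$ for the sample size and put $s:=\sqrt{2\log T_N}$. Markov's inequality gives $\P((2\log\widehat T_N)^{1/2}>s+u)\le e^{-u^2/2}$. For the other direction, we show that a small value of $\widehat T_N$ would contradict \eqref{eq:low} for a subsample.

We may assume that $C_0d^{3/2}\le u<s$. Define $t$ by $\sqrt{2t}=s-u/2$, and put $n:=\lfloor N/t\rfloor$. Then $t\ge u^2/8$, and $t^{Cd}\le e^{u\sqrt t/10}$ if $C_0$ is large enough. From $e^t\le T_N\le2(eN/d)^d$ we get $n\ge2d$, so $tn\le N\le2tn$. By \eqref{eq:growth},
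\[
\sqrt{2\log T_n}\ge s-\frac{2d\log(2et)}s\ge s-\frac u8 .
\]
With $w=u/16$ it follows that $\sqrt{2t}+C_2+2w<\sqrt{2\log T_n}-u/8$. Hence \eqref{eq:Bb} and \eqref{eq:low} give $\P(\mathcal B)\ge1-Cd^3/u^2$.

On the other hand, let $M:=e^{(s-u)^2/2}$, so that $t-\log M\ge u\sqrt{2t}/4$. By \eqref{eq:Ba},
\[
\P(\mathcal B)\le\P(\widehat T_N>M)+t^{Cd}e^{-t}M\le\P(\widehat T_N>M)+e^{-u\sqrt t/5}.
\]
Thus $\P(\widehat T_N\le M)\le Cd^3/u^2$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
By the upper bound theorem \cite{McMullen}, a $d$-polytope with at most $m$ vertices has at most as many facets as the convex hull of $m$ distinct points on the moment curve. That number is of order $m^{\lfloor d/2\rfloor}$. So $T_n=O_d(n^{\lfloor d/2\rfloor})$ under Assumption \ref{ass}, and this order is attained by every atomless law on the moment curve. By \eqref{eq:intro}, the claim holds for the supremum over laws satisfying Assumption \ref{ass}.

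For arbitrary $\mu$, let $R_n^\sigma$ be the uniform ratio of the sample $X_i+\sigma Y_i$, where the $Y_i$ are independent standard Gaussian vectors. By right continuity in $t$, the supremum in \eqref{eq:R} can be restricted to halfspaces whose boundary is $\mu$-null and misses the sample. For each of them, the true and empirical masses converge as $\sigma\downarrow0$. Hence $R_n\le\liminf_{\sigma\downarrow0}R_n^\sigma$, and Fatou's lemma concludes the proof.
\end{proof}

\section{Conclusion}

For every law on $\R^d$ that vanishes on hyperplanes, the uniform ratio is determined by the number of facets of the random polytope, with an error that is bounded in fixed dimension. We do not expect the dependence $d^{3/2}$ to be optimal. In particular, our results leave open whether $\E[nR_n^2]$ is comparable to $d+\log T_n$ with absolute constants. They also give no exact constant for individual laws that charge lower dimensional subspaces, which include the infinite dimensional models of \cite{HRW}.

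\end{document}
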